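\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Shapes and Tracking Complexity of\\ Strongly Monotone Central Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummins, Santamaria and O'Donoghue associate with every quadratic cone program a canonical central path $u_\mu$. They show that it lies on a sphere of radius $\sqrt{\nu+1}$, where $\nu$ is the barrier degree. We determine which spherical curves arise as limits of such paths. Any two path points satisfy $\cos\angle(u_\mu,u_{\mu'})\geq 2\sqrt{\mu\mu'}/(\mu+\mu')$. Conversely, on a compact parameter interval, every curve on a unit sphere that obeys this inequality is, up to isometry, a uniform limit of normalized canonical paths of linear programs of growing size. We also determine how many dimensions are needed to track the path. For $1\leq r\leq\sqrt\nu/3$ and $\eps\leq\exp(-2)$, the least dimension of a subspace passing within Euclidean distance $r$ of every $u_\mu$ with $\eps\leq\mu\leq1$ is $\Theta(\sqrt\nu\log(1/\eps)/r)$ in the worst case. A method that stays this close to the path therefore needs this many search directions, even if it uses predictors of arbitrary order and reuses all earlier directions. Both constructions use linear programs, with equality and inequality constraints, whose classical central path is a straight line.
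\end{abstract}

\section{Introduction}

A quadratic cone program (QCP) is a problem of the form
\begin{equation}\label{eq:qcp}
    \min_{x,s}\ \tfrac12x^\top Px+c^\top x
    \qquad\text{s.t.}\qquad Ax+s=b,\quad s\in\mathcal K,
\end{equation}
with $P\succeq0$ and $A\in\R^{m\times n}$. The cone $\mathcal K$ is the product of a zero cone, which encodes equality rows, and a proper cone with a logarithmically homogeneous self-concordant barrier of degree $\nu$. By a linear program (LP) we mean the case $P=0$, $\mathcal K=\{0\}^{m-\nu}\times\R_{\geq0}^{\nu}$, with the logarithmic barrier.

Cummins, Santamaria and O'Donoghue \cite{cso} recently proposed a new central path for the homogeneous embedding of \eqref{eq:qcp}. In their equations, one parameter $\mu$ weights both the barrier and a Tikhonov term. The resulting \emph{canonical} path $u_\mu$ does not depend on a starting point, and the solver built on it performs very well. Its main known geometric property is that it lies on the sphere $\|u\|^2=\nu+1$. Complexity guarantees are left open in \cite{cso}.

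One may hope that much more is true. Strong monotonicity might force the path to move steadily towards its limit, or to turn only a few times. It might make the path cheaper to follow than the classical $O(\sqrt\nu\log(1/\eps))$ bound \cite{nn} suggests. At the least, the canonical path might be simple whenever the classical one is. We show how far such improvements can go by proving three results.
\begin{itemize}
    \item For every QCP and all $\mu,\mu'>0$,
    \begin{equation}\label{eq:angle}
        u_\mu^\top u_{\mu'}\ \geq\ (\nu+1)\,\frac{2\sqrt{\mu\mu'}}{\mu+\mu'}
    \end{equation}
    (Theorem~\ref{thm:angle}). Thus any two points of the path form an acute angle, and the angular speed with respect to $\log\mu$ is at most $1/2$.

    \item On compact parameter intervals, and with no limit on problem size, \eqref{eq:angle} is the only restriction. Up to isometry, a curve on a unit sphere is a uniform limit of normalized canonical paths if and only if it satisfies the normalized form of \eqref{eq:angle} (Theorem~\ref{thm:characterization}). If the curve may be slowed down, the only condition is that no two of its points form an obtuse angle.

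    \item Let $1\leq r\leq\sqrt\nu/3$ and $L\geq2$. In the worst case, a subspace that passes within distance $r$ of every $u_\mu$ with $\exp(-L)\leq\mu\leq1$ needs dimension $\Theta(\sqrt\nu L/r)$ (Theorem~\ref{thm:width}). The hard instances have $\nu$ inequality rows and at most $\sqrt\nu L/r$ equality rows. This bounds the number of search directions of any method that tracks the path at distance $r$.
\end{itemize}
The examples in the last two results are LPs with a square nonsingular constraint matrix. Their classical central path is a ray, and their standard homogeneous path from the default starting point lies in a three-dimensional subspace. The complexity we exhibit therefore comes from the choice of path. Our lower bound concerns tracking that path, and not solving these LPs by other means.

\paragraph{Structure:} Section~\ref{sec:prelim} recalls the canonical path and introduces two classes of LPs. Section~\ref{sec:angle} proves \eqref{eq:angle}, and Section~\ref{sec:shapes} proves the converse. Section~\ref{sec:tracking} treats the cost of tracking. The longer proofs are in Appendix~\ref{app:proofs}.

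\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\one$ for the all-ones vector. For an LP, the vectors $e$ and $y^{-1}$ have entries $1$ and $1/y_i$ on inequality rows and vanish on equality rows. An \emph{isometry} is a linear, norm-preserving map, not necessarily onto. Throughout, $\sigma(t)\coloneqq\sech(t/2)$.

\subsection{Related work}

\paragraph{Homogeneous Central Paths:}
The homogeneous embedding is due to Ye, Todd and Mizuno \cite{ytm} for LPs and to Andersen and Ye \cite{ay} for monotone complementarity problems. Their paths are anchored at a starting point. The form used here is that of O'Donoghue \cite{od}. Our proof of \eqref{eq:angle} applies monotonicity to two path points. The same device compares a path point with a solution in \cite[Theorem~4.7]{cso}, and its counterpart for the classical path is a standard tool \cite{vy}. We know of no earlier converse or lower bound for the canonical path.

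\paragraph{Lower Bounds:}
For the classical path, Deza, Nematollahi and Terlaky \cite{dnt} used repeated constraints to steer the path past all vertices of a Klee--Minty cube. With related cubes having $n$ inequalities, Mut and Terlaky \cite{mt} showed that a predictor--corrector method can need $n^{1/2-\delta}$ iterations, for any fixed $\delta>0$, to reduce $\mu$ by a constant factor. Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj} proved that exponentially many line segments can be necessary when the range of $\mu$ is unrestricted; see also \cite{agv,adlnv,kv}. These results count iterations or segments along a different path, and several of them allow wider neighborhoods than ours. We bound the dimension of an approximating subspace, that is, a Kolmogorov width \cite{pinkus}. This also bounds the number of segments, and our bound is tight up to an absolute constant in $\nu$, $L$ and $r$ simultaneously.

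\paragraph{Techniques:}
We prescribe the Gram matrix of finitely many points and recover the problem data afterwards. This viewpoint comes from performance estimation \cite{thg}, in particular from interpolation by linear operators \cite{bhg}. Our lower bound folds a line repeatedly, an idea also present in the min/max recursion of \cite{abgj,kv}. Each fold uses the map $a\mapsto a-1/a$ that underlies Chen--Harker--Kanzow--Smale smoothing; see \cite{jkz} for its history and a recent algorithmic use.

\section{Preliminaries}\label{sec:prelim}

\subsection{The canonical path}

Let $u=(x,y,\tau)$ and $\mathcal C=\R^n\times\mathcal K^*\times\R_{\geq0}$. For $\tau>0$, the embedding operator
\[
    Q(u)\coloneqq\bigl(Px+A^\top y+c\tau,\ \ -Ax+b\tau,\ \ -c^\top x-b^\top y-x^\top Px/\tau\bigr)
\]
is monotone \cite[Lemma~4.1]{od} and satisfies $u^\top Q(u)=0$. For an LP it is a skew-symmetric matrix. Let $f^*$ be the conjugate barrier, taken constant in the equality multipliers, and put $\phi(u)\coloneqq f^*(y)-\log\tau$. This function is convex on $\operatorname{int}(\mathcal C)$, and for $\lambda>0$,
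\begin{equation}\label{eq:homog}
    \phi(\lambda u)=\phi(u)-(\nu+1)\log\lambda,\qquad u^\top\nabla\phi(u)=-(\nu+1).
\end{equation}
Define
\[
    T_\mu(u)\coloneqq Q(u)+\mu u+\mu\nabla\phi(u),\qquad
    \eta_\mu(u)\coloneqq\mu^{-1}\bigl\|(I+\nabla^2\phi(u))^{-1/2}T_\mu(u)\bigr\|.
\]

\begin{proposition}[{\cite[Propositions 4.1, 4.4 and Theorems 4.2, 4.5]{cso}}]\label{prop:source}
    For each $\mu>0$, the map $T_\mu$ has exactly one zero $u_\mu=(x_\mu,y_\mu,\tau_\mu)$ in $\operatorname{int}(\mathcal C)$, and $\|u_\mu\|^2=\nu+1$. Every $u\in\operatorname{int}(\mathcal C)$ satisfies $\|u-u_\mu\|\leq\|T_\mu(u)\|/\mu$. If $\eta_\mu(u)<1$, then also $\|u-u_\mu\|\leq\eta_\mu(u)/(1-\eta_\mu(u))$.
\end{proposition}

We use the time $t=\log(1/\mu)$ and the \emph{normalized path}
\[
    \hat u(t)\coloneqq u_{\exp(-t)}/\sqrt{\nu+1}.
\]
If $\mu,\mu'$ correspond to $t,t'$, then $\sigma(t-t')=2\sqrt{\mu\mu'}/(\mu+\mu')$. Dividing the problem data by $\Lambda>0$ replaces $u_\mu$ by $u_{\Lambda\mu}$, which is a shift in time.

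\subsection{Two classes of linear programs}

We call an LP \emph{homogeneous} if $b=0$ and $c=0$. Its path equations are
\begin{equation}\label{eq:homLP}
    A^\top y=-\mu x,\qquad Ax=\mu(y-y^{-1}),\qquad\tau=1,
\end{equation}
with $y$ positive on inequality rows.

\begin{definition}
    An LP is \emph{straight} if $A$ is square and nonsingular, $b=0$, and $c=-\delta A^\top e$ for some $\delta>0$.
\end{definition}

A straight LP minimizes a multiple of the sum of its slacks over an orthant. It has the unique, strictly complementary solution $x=0$, $y=\delta e$. Its classical central path is the ray $x=-(\mu/\delta)A^{-1}e$, $y=\delta e$.

The anchored homogeneous path is almost as simple. With $v=(0,s,\kappa)$ and the default starting point $u_0=v_0=(0,e,1)$, that path solves
\[
    Q(u)-v=\mu\bigl(Q(u_0)-v_0\bigr),\qquad s\circ y=\mu e,\qquad\tau\kappa=\mu.
\]
For a straight LP, the first block row gives $y\in\R e$. Complementarity then gives $s\in\R e$, and the second block row gives $x\in\R A^{-1}e$. Hence $u$ stays in a subspace of dimension three.

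The canonical path is stable under perturbations of the data. This lets straight LPs imitate homogeneous ones.

\begin{lemma}[Straightening]\label{lem:straight}
    Consider a homogeneous LP with $n\leq m$, and pad $x_\mu$ with $m-n$ zeros. For every $\mu_0>0$, its path is a uniform limit on $[\mu_0,\infty)$ of paths of straight LPs with the same cone. The norms of their embedding operators tend to $\|A\|$.
\end{lemma}
\begin{proof}
    Append $m-n$ zero columns to $A$ to obtain a square matrix $A_0$. By \eqref{eq:homLP}, this pads $x_\mu$ with zeros. For all small $\delta>0$, the data $A_\delta=A_0+\delta I$, $b=0$, $c=-\delta A_\delta^\top e$ define a straight LP. Its embedding matrix $Q_\delta$ tends to $Q_0$, and $\|Q_0\|=\|A\|$. The residual of $u_\mu$ in the perturbed path equation is $(Q_\delta-Q_0)u_\mu$. By Proposition~\ref{prop:source}, the two paths differ by at most $\|Q_\delta-Q_0\|\sqrt{\nu+1}/\mu$.
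\end{proof}

\section{Angle inequality}\label{sec:angle}

\begin{theorem}[Angle inequality]\label{thm:angle}
    For every QCP and all $t,t'\in\R$,
    \[
        \hat u(t)^\top\hat u(t')\geq\sigma(t-t').
    \]
    In particular, $\|\hat u(t)-\hat u(t')\|\leq|t-t'|/2$.
\end{theorem}
\begin{proof}
    Let $u=u_\mu$ and $u'=u_{\mu'}$ be the two path points. By \eqref{eq:homog}, there is a $\lambda>0$ with $\phi(\lambda u')=\phi(u)$, and then $\phi(u/\lambda)=\phi(u')$. Convexity gives $\nabla\phi(u)^\top(\lambda u'-u)\leq0$ and $\nabla\phi(u')^\top(u/\lambda-u')\leq0$, that is,
    \[
        -\nabla\phi(u)^\top u'\geq(\nu+1)/\lambda,\qquad
        -\nabla\phi(u')^\top u\geq(\nu+1)\lambda.
    \]
    Since $u^\top Q(u)=u'^\top Q(u')=0$, monotonicity reads $u'^\top Q(u)+u^\top Q(u')\leq0$. Substituting the two path equations, we obtain
    \begin{align*}
        (\mu+\mu')\,u^\top u'
        &\geq-\mu\nabla\phi(u)^\top u'-\mu'\nabla\phi(u')^\top u\\
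        &\geq(\nu+1)(\mu/\lambda+\mu'\lambda)
        \geq2(\nu+1)\sqrt{\mu\mu'}.
    \end{align*}
    The second claim follows from $2-2\sigma(t)\leq t^2/4$.
\end{proof}

\section{Realizable curves}\label{sec:shapes}

We first construct LPs whose paths have a prescribed Gram matrix at finitely many times. The speed bound in Theorem~\ref{thm:angle} then controls the path between those times.

\subsection{Interpolation}

The next lemma is used in both of our constructions. Its input is a list of vectors $h^k$, which we call \emph{profiles}. Each profile prescribes the logarithms of two inequality multipliers. These multipliers will be small, so that the visible part of the path lies in $x$ and in the equality multipliers.

\begin{lemma}[Realization]\label{lem:realize}
    Let $t_1,\dots,t_N$ be distinct times and $\mu_i=\exp(-t_i)$. Let $h^1,\dots,h^\ell\in\R^N$, where $\ell\geq0$, and let $\nu\geq2\ell$ be a positive integer. Suppose that the matrix
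    \begin{equation}\label{eq:G}
        G_{ij}\coloneqq\sigma(t_i-t_j)\Bigl(\nu+2\sum_{k=1}^\ell\bigl(\cosh(h^k_i-h^k_j)-1\bigr)\Bigr)
    \end{equation}
    is positive definite. Then some homogeneous LP with $N$ variables, $N$ equality rows and $\nu$ inequality rows satisfies
    \[
        u_{\mu_i}^\top u_{\mu_j}=G_{ij}+1\qquad\text{for all }i,j.
    \]
    If moreover $G\succeq2I$, all $t_i\geq0$, and all $|h^k_i|\leq\log B$ for some $B\geq1$, then we can arrange that $\|A\|\leq2B^2\nu N$.
\end{lemma}
\begin{proof}
    Let $H\in\R^{\nu\times N}$ have the $2\ell$ rows $\pm h^1,\dots,\pm h^\ell$, followed by zero rows. Put $W_{ki}\coloneqq\rho\sqrt{\mu_i}\exp(H_{ki})$, with $\rho>0$ so small that $W^\top W\preceq G/2$. Define
    \[
        X\coloneqq(G/2)^{1/2},\qquad
        Y\coloneqq\begin{bmatrix}(G/2-W^\top W)^{1/2}\\ W\end{bmatrix},\qquad
        \Delta\coloneqq\diag(\mu_1,\dots,\mu_N).
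    \]
    Then $X^\top X=Y^\top Y=G/2$. Regard the first $N$ rows of $Y$ as equality rows. Let $x_i$ and $y_i$ be the columns of $X$ and $Y$, let $V$ have columns $y_i^{-1}$, and set
    \[
        A\coloneqq(Y-V)\Delta X^{-1}.
    \]
    By construction, $Ax_i=\mu_i(y_i-y_i^{-1})$. Next,
    \[
        (V^\top Y)_{ij}=\sum_{k=1}^\nu\frac{W_{kj}}{W_{ki}}
        =\sqrt{\frac{\mu_j}{\mu_i}}\,\frac{G_{ij}}{\sigma(t_i-t_j)}
        =\frac{\mu_i+\mu_j}{2\mu_i}\,G_{ij}.
    \]
    Hence the $(i,j)$ entry of $XA^\top Y=\Delta(Y-V)^\top Y$ is $-\mu_jG_{ij}/2$. This says that $XA^\top Y=-X^2\Delta$, so $A^\top y_i=-\mu_ix_i$. Thus $(x_i,y_i,1)$ solves \eqref{eq:homLP} at $\mu_i$, and it equals $u_{\mu_i}$ by uniqueness.

    Under the additional hypotheses, take $\rho=1/(B\sqrt{\nu N})$. Then $\|W\|_F\leq1$, so $W^\top W\preceq G/2$. Moreover, $\|X^{-1}\|\leq1$, $\|Y\Delta\|_F\leq\sqrt{\nu N/2}$, and $\|V\Delta\|_F\leq B\sqrt{\nu N}/\rho=B^2\nu N$.
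\end{proof}

The case without profiles is already informative. Let $S_{ij}\coloneqq\sigma(t_i-t_j)$. The classical Fourier integral $\sigma(t)=\int_\R\exp(\mathrm i\omega t)\sech(\pi\omega)\,d\omega$ gives
\begin{equation}\label{eq:fourier}
    \zeta^*S\zeta=\int_\R\Bigl|\sum_j\zeta_j\exp(\mathrm i\omega t_j)\Bigr|^2\sech(\pi\omega)\,d\omega,\qquad\zeta\in\mathbb C^N.
\end{equation}
So $S\succ0$, and $G=\nu S$ is realizable. Taking a fine grid of times shows that the length of $u_\mu$ over $0\leq t\leq L$ can exceed any number below $\frac12\sqrt\nu L$. Theorem~\ref{thm:angle} bounds this length by $\frac12\sqrt{\nu+1}\,L$.

With one profile for each pair of times, we can adjust the entries of $G$ independently. A profile that takes the values $-\xi$ and $\xi$ at two times, and zero elsewhere, changes the entry for that pair by order $\exp(2\xi)$. It changes the other entries only by order $\exp(\xi)$. Appendix~\ref{app:shapes} turns this observation into the following exact statement.

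\begin{theorem}[Exact interpolation]\label{thm:interpolation}
    Let $N\geq2$, $t_1<\dots<t_N$ and $\theta\in(0,1]$. Let $K\in\R^{N\times N}$ be symmetric with unit diagonal, and suppose that
    \[
        K\succeq\theta I,\qquad K_{ij}\geq\sigma(t_i-t_j)+\theta\quad(i\neq j).
    \]
    For every integer $\nu\geq25N^2/\theta^2$, some homogeneous LP with $N$ variables, $N$ equality rows and $\nu$ inequality rows satisfies $\hat u(t_i)^\top\hat u(t_j)=K_{ij}$ for all $i,j$.
\end{theorem}

\subsection{Characterization}

Let $\gamma:[0,L]\to\R^d$. We say that a QCP \emph{traces $\gamma$ with error $\eps$} if there is an isometry $U:\R^d\to\R^{n+m+1}$ such that $\|\hat u(t)-U\gamma(t)\|\leq\eps$ for all $t\in[0,L]$.

\begin{theorem}[Limits of canonical paths]\label{thm:characterization}
    Let $0<L<\infty$, and let $\gamma$ map $[0,L]$ to the unit sphere of $\R^d$. The following are equivalent.
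    \begin{enumerate}[label=\textit{(\roman*)}]
        \item $\gamma(t)^\top\gamma(t')\geq\sigma(t-t')$ for all $t,t'\in[0,L]$.
        \item For every $\eps>0$, some straight LP traces $\gamma$ with error $\eps$.
        \item For every $\eps>0$, some QCP traces $\gamma$ with error $\eps$.
    \end{enumerate}
    If these hold and $\eps\leq\min\{1,L\}$, the LP in \textit{(ii)} can be chosen with $O(L/\eps)$ equality rows and $O(d+L^2/\eps^{10})$ inequality rows.
\end{theorem}
\begin{proof}
    Clearly \textit{(ii)} implies \textit{(iii)}, and \textit{(iii)} implies \textit{(i)} by Theorem~\ref{thm:angle}. Assume \textit{(i)} and let $\eps\leq\min\{1,L\}$. It suffices to achieve error $3\eps$.

    Take $N=\lceil L/\eps\rceil+1$ equally spaced times from $t_1=0$ to $t_N=L$. Their spacing $\alpha$ lies in $[\eps/2,\eps]$, so $\beta\coloneqq(1-\sigma(\alpha))/2$ is of order $\eps^2$. With $\mathbf e_i$ the standard basis of $\R^N$, define the unit vectors
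    \[
        w_i\coloneqq\bigl(\sqrt{1-\eps^2}\,\gamma(t_i),\ \eps\sqrt{1-\beta},\ \eps\sqrt\beta\,\mathbf e_i\bigr)\in\R^{d+1+N}.
    \]
    They satisfy $\|w_i-(\gamma(t_i),0,0)\|\leq\sqrt2\,\eps$. Let $K$ be their Gram matrix and $\theta\coloneqq\eps^2\beta$. Then $K\succeq\theta I$. For $i\neq j$ we have $1-\beta=\sigma(\alpha)+\beta\geq\sigma(t_i-t_j)+\beta$, and hence
    \[
        K_{ij}=(1-\eps^2)\gamma(t_i)^\top\gamma(t_j)+\eps^2(1-\beta)\geq\sigma(t_i-t_j)+\theta.
    \]
    Apply Theorem~\ref{thm:interpolation} with $\nu=\max\{d,\lceil25N^2/\theta^2\rceil\}$. The vectors $\hat u(t_i)$ and $w_i$ have the same Gram matrix, and the path lies in dimension $2N+\nu+1\geq d+1+N$. Therefore some isometry maps each $w_i$ to $\hat u(t_i)$. Let $U$ be its restriction to the first $d$ coordinates.

    Both $\hat u$ and $\gamma$ are $\frac12$-Lipschitz, the latter by \textit{(i)}. Every $t\in[0,L]$ is within $\eps/2$ of a grid point, so $\|\hat u(t)-U\gamma(t)\|\leq\sqrt2\,\eps+\eps/2<2\eps$. Lemma~\ref{lem:straight} now gives a straight LP with error at most $3\eps$.
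\end{proof}

If the curve may be traversed slowly, only the limit $\sigma(\infty)=0$ matters.

\begin{corollary}[Shapes]\label{cor:shapes}
    Let $\gamma$ be a continuous map from $[0,1]$ to the unit sphere of $\R^d$. Then $\gamma(t)^\top\gamma(t')\geq0$ for all $t,t'$ if and only if, for every $\eps>0$, there are $L>0$ and a straight LP that traces $t\mapsto\gamma(t/L)$ with error $\eps$.
\end{corollary}

We prove this in Appendix~\ref{app:shapes}. For example, a canonical path can swing back and forth any prescribed number of times between small neighborhoods of two orthogonal directions. It can also approximate any continuous curve in a spherical cap of angular radius $\pi/4$.

\section{Tracking complexity}\label{sec:tracking}

Theorem~\ref{thm:characterization} lets $\nu$ grow with the length of the interval and with the accuracy. We now fix $\nu$ and work at the finer scale of the error bounds in Proposition~\ref{prop:source}.

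\begin{definition}
    For $r,L>0$, the \emph{tracking dimension} $D(r,L)$ of a QCP is the least dimension of a linear subspace $\mathcal V$ such that $\operatorname{dist}(u_\mu,\mathcal V)\leq r$ for all $\mu\in[\exp(-L),1]$.
\end{definition}

\begin{theorem}[Worst-case tracking dimension]\label{thm:width}\leavevmode
    \begin{enumerate}[label=\textit{(\roman*)}]
        \item Every QCP satisfies $D(r,L)\leq\bigl\lceil\sqrt{\nu+1}\,L/(4r)\bigr\rceil$ for all $r,L>0$.
        \item Let $\nu\geq9$ be an integer, $1\leq r\leq\sqrt\nu/3$ and $L\geq2$. There is a straight LP with $\nu$ inequality rows, at most $\sqrt\nu L/r$ equality rows and $\|Q\|\leq\nu^3L$, for which
        \[
            D(r,L)\geq\frac{\sqrt\nu\,L}{2000\,r}.
        \]
    \end{enumerate}
\end{theorem}

There is no upper limit on $L$ in terms of $\nu$. If $L\leq r\sqrt\nu$, the LP has at most $2\nu$ rows and variables, so the bound is then also tight in terms of the total problem size.

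\subsection{Construction}

For the lower bound we use Lemma~\ref{lem:realize} to place $\Omega(\sqrt\nu L/r)$ points on the path whose Gram matrix is at least $7r^2I$. One profile per pair of points would be too expensive. The next lemma uses about one profile per point. Its profiles fold a line segment into a staircase whose steps are nearly orthogonal.

\begin{lemma}[Folding]\label{lem:fold}
    Let $\lambda\geq12$, let $J\geq1$ be an integer, and put $M=\lambda J$. There are numbers $0<f_1<\dots<f_J\leq M$ and vectors $h^1,\dots,h^{J+1}\in\R^J$ with $|h^k_i|\leq\log M$, such that the matrix
    \[
        \Gamma_{ij}\coloneqq M^2-\tfrac12(f_i-f_j)^2+2\sum_{k=1}^{J+1}\bigl(\cosh(h^k_i-h^k_j)-1\bigr)
    \]
    satisfies $\Gamma\succeq(\lambda^2/16)I$.
\end{lemma}

We will sweep this segment periodically, so that the same inequality rows serve for arbitrarily large $L$. The following lemma keeps the Gram matrix positive semidefinite under such a sweep.

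\begin{lemma}[Periodic sweep]\label{lem:sweep}
    For any distinct times $t_1,\dots,t_N$, the matrix with entries $\sigma(t_i-t_j)\bigl(48+\tfrac12(\sin t_i-\sin t_j)^2\bigr)$ is positive semidefinite.
\end{lemma}

Appendix~\ref{app:tracking} contains the proofs of both lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
    For \textit{(i)}, split $[0,L]$ into $\lceil\sqrt{\nu+1}\,L/(4r)\rceil$ equal intervals. By Theorem~\ref{thm:angle}, each $u_\mu$ is within $r$ of the path point at one of their midpoints. Let $\mathcal V$ be the span of those points.

    For \textit{(ii)}, let $p\coloneqq\lceil L/8\rceil$. Then $p\leq L$. Also $\pi/2+2\pi(p-1)\leq L$, because $L\geq2$ and $8-2\pi>\pi/2$. The $p\times p$ matrix $C_{ll'}\coloneqq\sigma(2\pi(l-l'))$ has unit diagonal. Its off-diagonal row sums are at most $4/(\exp(\pi)-1)<1/5$, so $C\succeq\frac45I$.

    We claim that there are $N$ times in $[0,L]$ and at most $\nu/2$ profiles, with entries at most $\log(\sqrt\nu/3)$ in absolute value, such that the matrix \eqref{eq:G} satisfies
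    \begin{equation}\label{eq:claim}
        G\succeq7r^2I,\qquad\frac{\sqrt\nu L}{1344\,r}\leq N\leq\frac{\sqrt\nu L}{r}.
    \end{equation}

    If $r>\sqrt\nu/84$, take the $N=p$ times $2\pi l$, $0\leq l<p$, and no profiles. Then $G=\nu C\succeq\frac45\cdot9r^2I$, and \eqref{eq:claim} holds.

    If $r\leq\sqrt\nu/84$, apply Lemma~\ref{lem:fold} with $\lambda=12r$ and $J=\lfloor\sqrt\nu/(84r)\rfloor$. Then $J\geq\sqrt\nu/(168r)$ and $\nu\geq49M^2\geq2(J+1)$. Take the $N=Jp$ distinct times
    \[
        t_{il}\coloneqq\arcsin(f_i/M)+2\pi l\in[0,L],\qquad1\leq i\leq J,\quad0\leq l<p.
    \]
    The bounds on $N$ in \eqref{eq:claim} hold. Give profile $k$ the value $h^k_i$ at time $t_{il}$. Since $f_i=M\sin t_{il}$, the matrix \eqref{eq:G} has entries
    \[
        G_{il,jl'}=\sigma(t_{il}-t_{jl'})\Bigl[(\nu-49M^2)+M^2\bigl(48+\tfrac12(\sin t_{il}-\sin t_{jl'})^2\bigr)+\Gamma_{ij}\Bigr].
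    \]
    The first two terms give positive semidefinite matrices, by \eqref{eq:fourier} and Lemma~\ref{lem:sweep}. For the third, write $\Gamma=(\Gamma-9r^2I)+9r^2I$. The first summand is positive semidefinite, and it remains so when its rows and columns are repeated $p$ times. By the Schur product theorem, its contribution to $G$ is positive semidefinite. The second summand contributes a block-diagonal matrix with $J$ blocks equal to $9r^2C$. Thus $G\succeq\frac45\cdot9r^2I$, which proves the claim.

    Now apply Lemma~\ref{lem:realize} with $B=\sqrt\nu/3$. It gives a homogeneous LP with $\|A\|\leq\frac29\nu^2N<\nu^3L$, whose $N$ prescribed path points have Gram matrix $G+\one\one^\top\succeq7r^2I$. By Lemma~\ref{lem:straight}, there is a straight LP with $\|Q\|\leq\nu^3L$ whose corresponding path points form a matrix $Z$ with $Z^\top Z\succeq6r^2I$.

    Let $\mathcal V$ be a subspace within distance $r$ of all columns of $Z$, and let $\Pi$ be the orthogonal projector onto it. The Eckart--Young theorem gives
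    \[
        Nr^2\geq\|Z-\Pi Z\|_F^2\geq6r^2(N-\dim\mathcal V).
    \]
    Therefore $\dim\mathcal V\geq5N/6\geq\sqrt\nu L/(2000r)$.
\end{proof}

\subsection{Consequences for interior-point methods}

After normalizing the data, the bound takes a familiar form.

\begin{corollary}[Search directions]\label{cor:directions}
    Let $\nu\geq9$ be an integer, $1\leq r\leq\sqrt\nu/3$ and $0<\eps\leq\nu^{-12}$. There is a straight LP with $\nu$ inequality rows and $\|Q\|\leq1$ that has the following property. Suppose the trajectory of a method lies in the span of its starting point and $k$ further vectors, and passes within distance $r$ of $u_\mu$ for every $\mu\in[\eps,1]$. Then
    \[
        k\geq\frac{\sqrt\nu\,\log(1/\eps)}{4000\,r}-1.
    \]
\end{corollary}
\begin{proof}
    Apply Theorem~\ref{thm:width}\textit{(ii)} with $L=\frac12\log(1/\eps)$, and divide the data by $\Lambda=\nu^3L$. The LP remains straight. We have $\nu^3\leq\exp(L/2)$ and $L\leq\exp(L/2)$, so $1\leq\Lambda\leq\exp(L)$. The parameter interval of the theorem becomes $[\exp(-L)/\Lambda,1/\Lambda]\subseteq[\eps,1]$.
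\end{proof}

\paragraph{Methods covered.}
By Proposition~\ref{prop:source}, the distance hypothesis holds with $r=1$ if, for each $\mu\in[\eps,1]$, some point of the trajectory satisfies $\eta_\mu(u)\leq1/2$ or $\|T_\mu(u)\|\leq\mu$. The $k$ vectors may be computed in any way. Thus the corollary covers line segments, polynomial or rational arcs, multiple correctors, rescaling of iterates, and searches over all earlier directions. A method that stays in such a neighborhood and adds at most $q$ vectors per iteration needs $\Omega(\sqrt\nu\log(1/\eps)/q)$ iterations.

Algorithm~1 of \cite{cso} adds at most three vectors per iteration, one for each linear solve. It enforces no neighborhood, however, so the corollary applies only to variants whose steps stay near the path. Likewise, the corollary does not restrict long-step methods that return to the path at only a few values of $\mu$, as the method of \cite{jkz} does for the classical path.

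\paragraph{Equilibration.}
The scaling used in \cite[Section~6.1]{cso} does not remove the obstruction. Take the homogeneous LP from the proof of Theorem~\ref{thm:width}, scaled so that $\|A\|\leq10^{-2}$. Let $E$ be the all-ones matrix of the same shape, and form the homogeneous LP with matrix
\[
    \begin{bmatrix}A/2+E&A/2-E\\A/2-E&A/2+E\end{bmatrix},
\]
where both copies of a row keep its type. All entries are within $10^{-2}$ of $\pm1$, so the data already pass the stopping test for equilibration. By \eqref{eq:homLP}, the new path is $(x_\mu,x_\mu,y_\mu,y_\mu,1)$, and the prescribed points have Gram matrix $2G+\one\one^\top$. The same dimension bound therefore holds on the rescaled parameter interval, for a homogeneous LP with $2\nu$ inequality rows.

\section{Conclusion}

The sphere identity of \cite{cso} extends to the two-point inequality \eqref{eq:angle}. On compact parameter intervals, this inequality describes exactly the uniform limits of normalized canonical paths, up to isometry. Straight LPs already produce all of these limits, so quadratic objectives and general cones add none. For fixed $\nu$, the speed bound implied by \eqref{eq:angle} also gives the correct worst-case tracking dimension for $1\leq r\leq\sqrt\nu/3$ and $L\geq2$.

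Our constructions use equality rows and nearly singular matrices, and they do not describe typical instances. We have not determined which curves can be traced with inequality rows alone, or the least number of rows needed in Theorem~\ref{thm:characterization}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:shapes}}\label{app:shapes}

We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $F:[0,R]^q\to\R^q$ has a zero if each component $F_k$ is nonpositive on the face $\xi_k=0$ and nonnegative on the face $\xi_k=R$.

\begin{proof}[Proof of Theorem~\ref{thm:interpolation}]
    Put $G^\star\coloneqq(\nu+1)K-\one\one^\top$. Its diagonal entries equal $\nu$, and $G^\star\succeq((\nu+1)\theta-N)I\succ0$. By Lemma~\ref{lem:realize}, it suffices to find at most $\nu/2$ profiles for which \eqref{eq:G} equals $G^\star$.

    For each pair $k<l$, take a parameter $\xi_{kl}\in[0,\frac12\log\nu]$ and the profile
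    \[
        h^{kl}_i\coloneqq\frac{t_i}{2}+
        \begin{cases}-\xi_{kl},&i=k,\\ \phantom{-}\xi_{kl},&i=l,\\ \phantom{-}0,&\text{otherwise.}\end{cases}
    \]
    There are $N(N-1)/2\leq\nu/2$ profiles. The resulting matrix $G(\xi)$ is continuous in $\xi$ and has diagonal entries $\nu$. For $i<j$, write $\sigma_{ij}=\sigma(t_i-t_j)$. Then
    \[
        G_{ij}(\xi)=\bigl(\nu-N(N-1)\bigr)\sigma_{ij}
        +2\sum_{k<l}\frac{\cosh(h^{kl}_j-h^{kl}_i)}{\cosh((t_j-t_i)/2)}.
    \]

    Suppose that $\xi_{ij}=0$. There are $2(N-2)$ pairs that share exactly one index with $\{i,j\}$. For each of them the quotient is at most $\exp(\xi_{kl})\leq\sqrt\nu$. All other quotients equal one. Using $N\leq\sqrt\nu$ and $5N\leq\theta\sqrt\nu$, we get
    \begin{align*}
        G_{ij}(\xi)&\leq\nu\sigma_{ij}+N(N-1)+4N\sqrt\nu\\
        &\leq\nu\sigma_{ij}+5N\sqrt\nu-1
        \leq\nu(\sigma_{ij}+\theta)-1\leq G^\star_{ij}.
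    \end{align*}

    Suppose instead that $\xi_{ij}=\frac12\log\nu$. Keep only the term with $(k,l)=(i,j)$, and use $\cosh(\alpha+\beta)\geq\cosh\alpha\cosh\beta$ for $\alpha,\beta\geq0$. Since $K_{ij}\leq1$, this gives
    \[
        G_{ij}(\xi)\geq2\cosh(\log\nu)\geq\nu\geq G^\star_{ij}.
    \]
    The Poincar\'e--Miranda theorem, applied to $(G_{ij}(\xi)-G^\star_{ij})_{i<j}$, yields a point with $G(\xi)=G^\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shapes}]
    If $\gamma$ can be traced as stated, its inner products are nonnegative by Theorem~\ref{thm:angle}. For the converse, let $\eps\in(0,1)$. The spherical curve $(\sqrt{1-\eps^2}\,\gamma,\eps)$ in $\R^{d+1}$ is within $\sqrt2\,\eps$ of $(\gamma,0)$, and its pairwise inner products are at least $\eps^2$. Choose a Lipschitz spherical curve $\tilde\gamma$ within $\eps^2/4$ of it, with Lipschitz constant $\Lambda$. The pairwise inner products of $\tilde\gamma$ are at least $\eps^2/2$.

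    Choose $t_0>0$ with $\sigma(t_0)=\eps^2/2$, and $c_0>0$ with $1-\sigma(t)\geq c_0t^2$ for $|t|\leq t_0$. Take $L>\Lambda/\sqrt{2c_0}$. If $|t-t'|\leq t_0$, then
    \[
        \tilde\gamma(t/L)^\top\tilde\gamma(t'/L)\geq1-\frac{\Lambda^2(t-t')^2}{2L^2}\geq\sigma(t-t').
    \]
    If $|t-t'|>t_0$, the left side is at least $\eps^2/2\geq\sigma(t-t')$. By Theorem~\ref{thm:characterization}, some straight LP traces $\tilde\gamma(t/L)$ with error $\eps$. Restricting the isometry to $\R^d$ shows that it traces $\gamma(t/L)$ with error $3\eps$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:tracking}}\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
    \emph{A scalar recursion.} Define positive numbers $a_k$, $k\in\mathbb Z$, by
    \begin{equation}\label{eq:orbit}
        a_0=1,\qquad a_k-1/a_k=a_{k-1}-\lambda.
    \end{equation}
    The forward recursion is well defined because $a\mapsto a-1/a$ is an increasing bijection from $\R_{>0}$ to $\R$. Going backward, $a_{-1}=\lambda$, and $a_k\geq1$ implies $a_{k-1}-a_k\in[\lambda-1,\lambda]$. Hence
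    \begin{equation}\label{eq:backward}
        k(\lambda-1)\leq a_{-k}\leq k\lambda\qquad(k\geq1).
    \end{equation}
    The map $a_{k-1}\mapsto a_k$ is strictly increasing and fixes $1/\lambda$. Since $a_{-1}>a_0>1/\lambda$, the whole sequence is strictly decreasing and stays above $1/\lambda$. Thus $q_k\coloneqq1/a_k$ is increasing, with values in $(0,\lambda)$. By \eqref{eq:orbit}, $\lambda-q_k=a_{k-1}-a_k$, so
    \begin{equation}\label{eq:q}
        q_0=1,\qquad\sum_{k\geq1}(\lambda-q_k)\leq1,\qquad q_1\geq\lambda-1.
    \end{equation}
    For $1\leq i\leq J$ and $1\leq k\leq J+1$, set
    \[
        f_i\coloneqq a_{-i},\qquad h^k_i\coloneqq\log a_{k-i}.
    \]
    The required bounds on $f_i$ and $h^k_i$ follow from monotonicity, \eqref{eq:backward} and $a_k>1/\lambda$.

    \emph{A telescoping identity.} For $a,a'>0$, expanding the square gives
    \[
        \Bigl(a-\frac1a-a'+\frac1{a'}\Bigr)^2=(a-a')^2+\Bigl(\frac1a-\frac1{a'}\Bigr)^2+4\Bigl(\cosh\log\frac a{a'}-1\Bigr).
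    \]
    Take $a=a_{k-i}$ and $a'=a_{k-j}$. By \eqref{eq:orbit}, the left side is $(a_{k-1-i}-a_{k-1-j})^2$. Summing over $k=1,\dots,J+1$ therefore gives
    \[
        (f_i-f_j)^2=\|g_i-g_j\|^2+4\sum_{k=1}^{J+1}\bigl(\cosh(h^k_i-h^k_j)-1\bigr),
    \]
    where
    \[
        g_i\coloneqq\bigl(q_{1-i}-\tfrac\lambda2,\ \dots,\ q_{J+1-i}-\tfrac\lambda2,\ a_{J+1-i}\bigr)\in\R^{J+2}.
    \]
    Consequently,
    \begin{equation}\label{eq:Gamma}
        \Gamma_{ij}=M^2-\tfrac12\|g_i-g_j\|^2.
    \end{equation}

    \emph{The vectors $g_i$ are well conditioned.} Let $\zeta\in\R^J$ and $g=\sum_i\zeta_ig_i$. The $J$ consecutive differences of the first $J+1$ coordinates of $g$ form the vector $F\zeta$, where $F_{ki}\coloneqq q_{k+1-i}-q_{k-i}\geq0$. By \eqref{eq:q}, the diagonal entries of $F$ equal $q_1-q_0\geq\lambda-2$. In each row and each column, the off-diagonal entries sum to at most $q_0+(\lambda-q_1)\leq2$. So the off-diagonal part has norm at most $2$, and $\|F\zeta\|\geq(\lambda-4)\|\zeta\|$. Taking consecutive differences is a linear map of norm at most $2$. As $\lambda\geq12$, it follows that
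    \begin{equation}\label{eq:conditioned}
        \|g\|\geq\tfrac12(\lambda-4)\|\zeta\|\geq\tfrac\lambda3\|\zeta\|.
    \end{equation}

    \emph{Their norms are nearly equal.} We have $\|g_i\|^2=(J+1)\lambda^2/4-\beta_i$, where
    \[
        \beta_i\coloneqq\sum_{k=1-i}^{J+1-i}q_k(\lambda-q_k)-a_{J+1-i}^2.
    \]
    By \eqref{eq:q}, the terms with $k\geq0$ sum to at most $2\lambda$. By \eqref{eq:backward}, those with $k<0$ sum to at most $\frac{\lambda}{\lambda-1}\sum_{k=1}^J1/k\leq\lambda\sqrt J$. Also $a_{J+1-i}\leq1$. Hence $|\beta_i|\leq3\lambda\sqrt J$, and $\|\beta\|\leq3M$.

    \emph{The quadratic form.} Put $\Sigma=\sum_i\zeta_i$. Expanding \eqref{eq:Gamma}, and using \eqref{eq:conditioned} and $J+1\leq2J^2$, we obtain
    \begin{align*}
        \zeta^\top\Gamma\zeta
        &=\|g\|^2+\bigl(M^2-(J+1)\lambda^2/4\bigr)\Sigma^2+\Sigma\,\beta^\top\zeta\\
        &\geq\frac{\lambda^2}9\|\zeta\|^2+\frac12M^2\Sigma^2-3M|\Sigma|\,\|\zeta\|
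        \ \geq\ \Bigl(\frac{\lambda^2}9-\frac92\Bigr)\|\zeta\|^2.
    \end{align*}
    For $\lambda\geq12$, the last coefficient is at least $\lambda^2/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
    Let $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ be the inner product and norm on $\mathbb C^N$ defined by $S_{ij}=\sigma(t_i-t_j)$. Multiplying each $\zeta_j$ by $\exp(\pm\mathrm it_j)$ shifts the trigonometric sum in \eqref{eq:fourier} by one unit in $\omega$. Since $\sech(\pi(\omega\mp1))\leq\exp(\pi)\sech(\pi\omega)$, this increases $\|\zeta\|_S$ by a factor of at most $\exp(\pi/2)$. By the triangle inequality, $R\coloneqq\diag(\sin t_1,\dots,\sin t_N)$ satisfies $\|R\zeta\|_S\leq\exp(\pi/2)\|\zeta\|_S$. For real $\zeta$, therefore,
    \[
        \frac12\sum_{i,j}\zeta_i\zeta_jS_{ij}(\sin t_i-\sin t_j)^2
        =\langle R^2\zeta,\zeta\rangle_S-\|R\zeta\|_S^2
        \geq-2\exp(\pi)\|\zeta\|_S^2.
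    \]
    The lemma follows because $2\exp(\pi)<48$.
\end{proof}

\end{document}
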